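# A Short Proof that Reliability Restricts Minimal Concept Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner minimally identifies an indexed family if, from positive data for any language, it converges to a minimal member of the family containing that language, whenever such a member exists. It is reliable if it diverges in all other cases. Answering a question of Mukouchi, Jain showed that some indexed family can be minimally identified, but not reliably so. His family is built by diagonalizing against an enumeration of all learning machines. We give a short proof using one explicit family, whose $n$-th language consists of the odd divisors of $n$ and the even numbers from $2n$ onwards. The proof relies on no earlier result, and it also excludes reliable learners that are not computable.

## 1 Introduction

In Gold's model of learning from positive data [Gol67], a machine reads an enumeration of a language and makes a conjecture after each element. It succeeds if its conjectures settle on a correct description of the language. Following Angluin [Ang80], one often takes the possible conjectures to form an indexed family, that is, a uniformly decidable sequence of languages.

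Mukouchi [Muk94] allowed the presented language $L$ to lie outside the family. The machine must then settle on a *minimal concept* of $L$, a member of the family that is minimal under inclusion among those containing $L$. If $L$ has no minimal concept, nothing is asked of the machine. The *reliable* version of the criterion, modelled on Minicozzi [Min76], requires the machine to diverge in this case. Approximation from above was studied further by Kobayashi and Yokomori [KY95], and a statistical form of minimal identification by Høgsgaard and Pabbaraju [HP26].

Mukouchi asked whether reliability can always be achieved when minimal identification is possible. Jain [Jai98] proved that it cannot, and his is the only earlier proof known to us. It starts from an effective list $\mathbf{M}_0, \mathbf{M}_1, \ldots$ of total machines that is adequate for the learning criterion. For each $i$, it constructs a text whose content is decidable uniformly in $i$, and is finite exactly when $\mathbf{M}_i$ converges on that text. It then attaches a doubly indexed block of languages to each of these texts.

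We show that the family need not refer to machines at all. The languages

$$L_n = \{\text{odd divisors of } n\} \cup \{2n,\ 2n+2,\ 2n+4,\ \ldots\}$$

already separate the two criteria. A learner for them outputs the largest index consistent with the data, or $0$ if it has seen no even number. On the other hand, a set of odd numbers has a minimal concept exactly when it is infinite, and no learner converges on the texts for infinite sets while diverging on those for finite sets. Thus the list of machines, the uniformly decidable diagonal sets and the division into blocks are all unnecessary.

Two ideas are borrowed. The first is Jain's: a finite set of data can be deprived of a minimal concept by padding it with a tail that can always be shortened. Our family is a one-parameter analogue of a single block of his, and Claim 2 below corresponds to part of his Claim 2. The second is the construction of a text in Claim 4. It is a form of Gold's argument that the finite languages together with an infinite one cannot be identified [Gol67]. The same reasoning underlies locking sequences [BB75] and the fact that ordinary reliable learners identify only finite languages from text (see [OSW86]). What we add is the explicit family with its learner, and the observation that this classical argument can replace the effective diagonalization.

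Section 2 gives the definitions, and Section 3 contains the whole proof.

## 2 Preliminaries

Let $N = \{0, 1, 2, \ldots\}$. We write $\subset$ for proper inclusion. Every number divides $0$. A *language* is a non-empty subset of $N$. A sequence $\mathcal{L} = L_0, L_1, \ldots$ of languages is an *indexed family* if the relation $x \in L_n$ is decidable from $x$ and $n$.

For a finite or infinite sequence $\sigma$ of natural numbers, $\text{content}(\sigma)$ is the set of its entries. A *text for* $L$ is an infinite sequence $T$ with $\text{content}(T) = L$. Its first $s$ entries form the sequence $T[s]$.

A *machine* is a computable function $\mathbf{M}$ from finite sequences to $N$. It *converges to* $n$ on $T$ if $\mathbf{M}(T[s]) = n$ for all sufficiently large $s$. It *diverges* on $T$ if it converges to no number.

The following definitions are Mukouchi's [Muk94], in the form used in [Jai98]. In each of them, $\mathcal{L} = L_0, L_1, \ldots$ is an indexed family.

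**Definition 1** $L_n$ is a *minimal concept* of a language $L$ within $\mathcal{L}$ if $L \subseteq L_n$ and there is no $k$ with $L \subseteq L_k \subset L_n$.

**Definition 2** $\mathbf{M}$ *minimally* **TxtEx**-*identifies* $\mathcal{L}$ if, on every text for a language $L$ having a minimal concept within $\mathcal{L}$, it converges to some $n$ such that $L_n$ is a minimal concept of $L$ within $\mathcal{L}$.

**Definition 3** $\mathbf{M}$ *reliably, minimally* **TxtEx**-*identifies* $\mathcal{L}$ if it minimally **TxtEx**-identifies $\mathcal{L}$ and diverges on every text for a language having no minimal concept within $\mathcal{L}$.

## 3 Main Result

**Theorem 1** (Jain [Jai98]) *For some indexed family $\mathcal{L}$, both of the following hold.*

*(1) $\mathcal{L}$ is minimally **TxtEx**-identified by some machine.*

*(2) $\mathcal{L}$ is not reliably, minimally **TxtEx**-identified by any machine.*

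**Proof.** For $n \in N$, put

$$L_n = \{x \in N \mid x \text{ is odd and divides } n\} \ \cup\ \{x \in N \mid x \text{ is even and } x \geq 2n\}.$$

Then $\mathcal{L} = L_0, L_1, \ldots$ is an indexed family, and $L_0 = N$. All minimal concepts below are taken within $\mathcal{L}$.

**Claim 1** *If $n$ is the largest index with $L \subseteq L_n$, then $L_n$ is a minimal concept of $L$.*

*Proof.* Let $L \subseteq L_k \subseteq L_n$. The choice of $n$ gives $k \leq n$, and $2k \in L_k \subseteq L_n$ gives $k \geq n$. So $k = n$. □

**Claim 2** *Let $L$ be a non-empty set of odd numbers. If $L$ is infinite, then $L_0$ is a minimal concept of $L$. If $L$ is finite, then it has no minimal concept.*

*Proof.* A positive number has only finitely many divisors. Hence an infinite $L$ is contained in $L_0$ and in no other $L_n$, and Claim 1 applies.

Now let $L$ be finite, and suppose $L \subseteq L_n$. If $n > 0$, then $L \subseteq L_{2n} \subset L_n$, because $n$ and $2n$ have the same odd divisors and $4n > 2n$. If $n = 0$, then $L \subseteq L_p \subset L_0$, where $p \geq 1$ is the product of the elements of $L$. In neither case is $L_n$ minimal. □

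**Claim 3** *Part (1) holds.*

*Proof.* Define

$$\mathbf{M}(\sigma) = \begin{cases} \max\{n \mid \text{content}(\sigma) \subseteq L_n\}, & \text{if } \sigma \text{ contains an even number;} \\ 0, & \text{otherwise.} \end{cases}$$

The maximum exists and is computable: $n = 0$ always qualifies, and if $2m$ occurs in $\sigma$, then only $n \leq m$ can qualify.

Let $T$ be a text for a language $L$ that has a minimal concept. If all elements of $L$ are odd, then $\mathbf{M}$ always outputs $0$, which is correct by Claim 2. Otherwise, fix an even number $2m \in L$. For large $s$, the sequence $T[s]$ contains $2m$, and it contains an element of $L \setminus L_n$ for each $n \leq m$ with $L \not\subseteq L_n$. From then on, $\mathbf{M}$ outputs the largest $n$ with $L \subseteq L_n$, which is correct by Claim 1. □

**Claim 4** *Part (2) holds.*

*Proof.* Assume that some $\mathbf{M}$ reliably, minimally **TxtEx**-identifies $\mathcal{L}$. Let $\sigma_0$ be the empty sequence. Given a finite sequence $\sigma_s$ of odd numbers, consider $\sigma_s$ followed by infinitely many copies of $2s+1$. This is a text for a finite set of odd numbers, so $\mathbf{M}$ diverges on it, by Claim 2 and reliability. We can therefore obtain $\sigma_{s+1}$ by appending to $\sigma_s$ a positive finite number of copies of $2s+1$, in such a way that

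$$\mathbf{M}(\sigma_{s+1}) \neq \mathbf{M}(\sigma_s).$$

The union of the $\sigma_s$ is a text for the set of all odd numbers, and $\mathbf{M}$ diverges on it. But this set has a minimal concept by Claim 2, so $\mathbf{M}$ must converge on it, a contradiction. □

Claims 3 and 4 together prove the theorem. ■

**Remark.** The proof of Claim 4 uses neither the computability of $\mathbf{M}$ nor the meaning of its conjectures. So, for this family, part (2) also holds for non-computable learners and for every hypothesis space. It holds for partial learners as well: read the displayed inequality as saying that its two sides are not both defined and equal.
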